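# The Exact Sample Exponent for Blind Recognition of Large Random Grassmann Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Automatic modulation recognition* (AMR) requires a receiver to infer a constellation from unlabeled symbols. For Grassmann modulation in non-coherent MIMO systems, clustering does this as long as the received symbols form separated clusters. We determine the cost of recognition when the constellation is too large for such clusters to exist.

The $L$ codewords are equiprobable and are drawn independently and uniformly from the Grassmannian. The channel is Rayleigh block fading with known SNR $\rho$, fixed antenna numbers $N_r\ge N_t$, and fixed symbol length $T\ge\max(2N_t,3)$. We let $L\to\infty$ at any fixed SNR, or more generally with $L\ge\rho^{r_0}$ for a fixed $r_0>N_t(T-N_t)$. We prove that the dataset size $N$ has an all-or-nothing threshold at
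$$\log N^*=2\operatorname{arccosh}\Big(1+\frac{N_t}{\rho T}\Big)\Big(\frac{DL}{\nu}\Big)^{1/D},$$
where $D=2N_t(T-N_t)$ and $\nu$ is an explicit constant. If $\log N\ge(1+\epsilon)\log N^*$, an exhaustive search finds $L$ and locates every codeword with superpolynomially small error, with probability tending to one. If $\log N\le(1-\epsilon)\log N^*$, no receiver locates a positive fraction of the codewords to within $o(L^{-1/D})$. The main ingredient is a stability theorem: among well-conditioned point sets, a random one is determined by its noisy moments once these outnumber its parameters by any fixed factor greater than one.

## I. Introduction

An intelligent receiver should be able to learn a modulation scheme by listening to it. Du, Zhu, Zhang and Huang [1] posed this problem for Grassmann modulation, where each codeword is a subspace and no channel state information is available. They related maximum-likelihood constellation detection to clustering on the Grassmannian. They also asked how its performance depends on the *signal-to-noise ratio* (SNR), the constellation size and the dataset size.

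Clustering addresses this question when individual symbols can be demodulated. Recognition is often needed when they cannot. A monitoring receiver may have a much lower SNR than the intended one, and a coded system may deliberately use a constellation denser than the noise can resolve. The received symbols then look almost isotropic. This work finds, to first order in the exponent, how many of them are needed to recover a random constellation.

### A. Related Work and Motivation

*1) Grassmann Modulation and Its Recognition:* Unitary space-time modulation is due to Hochwald and Marzetta [2]. Zheng and Tse [3] showed that, for $N_r\ge N_t$ and $T\ge2N_t$, the capacity per block grows as $N_t(T-N_t)\log\rho$. Symbol-wise demodulation is therefore limited to about $\rho^{N_t(T-N_t)}$ codewords. The guarantees in [1] concern a fixed constellation at high SNR and do not extend past this limit. Classical AMR uses low-order cumulants to choose among finitely many known schemes [4]. Here the codewords are unknown, and the moment order must grow with $L$.

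*2) Learning Mixtures:* The received symbols follow a Gaussian mixture. Learning overlapping mixtures can require exponentially many samples [5], and separation thresholds for polynomial sample complexity are known [6]. Moment matching is a standard tool for both estimation and lower bounds [7]. Three lines of work are closest to ours.

- Romanov, Bendory and Ordentlich [8] studied random spherical centers in growing dimension. They proved that the sample complexity changes from linear to superlinear at the channel capacity, but did not determine it above capacity.
- Anderson *et al.* [9] showed that a random point set in fixed dimension contains two disjoint subsets supporting exponentially close mixtures. Their subsets and weights are chosen adversarially, and the constant in the exponent is unspecified.
- For a fixed signal and vanishing SNR, sample complexity is governed by the first moment order that identifies the signal [10]. Sharp separation exponents are also known for estimating the number of components [11]. In both cases the constants depend on the size of the problem.

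*3) Recovery from Moments:* The Alexander–Hirschowitz theorem [12] and its successors [13]–[15] show, in many settings, that generic points are determined by *exact* moments almost as soon as parameter counting allows. They give no bound on the conditioning. Stable super-resolution [16], [17] instead requires a cutoff frequency at least proportional to the inverse minimum distance. For $L$ random points in dimension $D$, this is of order $L^{2/D}$, whereas parameter counting suggests order $L^{1/D}$. An exact exponent needs stability at the counting limit itself, including its leading constant.

### B. Contributions

The first contribution is the threshold stated in the abstract (Theorem 3), under the assumptions listed there. Achievability and converse concern the same random ensemble, and the receiver in the achievability part does not know $L$. We are not aware of an earlier result giving the leading constant of the sample exponent for a growing number of overlapping random components, in fixed dimension and at a fixed noise level.

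The second contribution concerns moments alone. When the moments outnumber the parameters by a fixed factor greater than one, a random constellation is identifiable among regular constellations, and sufficiently small errors are amplified only quasi-polynomially (Theorem 1). When they fall short by a fixed factor, even exact moments locate almost no codeword more finely than the typical spacing (Theorem 2).

The last contribution is the price of a moment. Moments of degree $\tau$ cost $\exp(2\tau\operatorname{arccosh}(1+N_t/\rho T))$ symbols, to first order in the exponent (Lemmas 1 and 2).

Several ideas are borrowed. Deducing uniqueness from the position of tangent spaces goes back to Terracini and to [13]. Lemma 3 uses the sprinkling idea from percolation [18], and Lemma 4 uses the leading-monomial technique of commutative algebra.

## II. Mathematical Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $T,N_t,N_r$ and on fixed parameters such as $\epsilon$, but never on $\rho$, $L$ or the degree $\tau\ge2$. Logarithms are natural.

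### A. The Grassmann Manifold and Its Coordinates

We represent the span of an orthonormal $T\times N_t$ matrix $X$ by the projector $P=XX^H$. These projectors form the Grassmannian $\mathcal G$, of real dimension $D=2N_t(T-N_t)$. The Procrustes distance is
$$d(P,Q)=\sqrt{N_t-\operatorname{tr}PQ}=\|P-Q\|_F/\sqrt2 .$$
The geodesic distance lies between $d$ and $\pi d/2$. Under the uniform probability measure $\mu$, a ball of radius $r\le\operatorname{diam}\mathcal G$ has measure between $cr^D$ and $Cr^D$.

Identify $\mathbb R^D$ with $\mathbb C^{(T-N_t)\times N_t}$, and let $P_0=\operatorname{diag}(I_{N_t},0)$. For a unitary $U$, *normal coordinates* are given by
$$\operatorname{Exp}_U(x)=Ue^{\xi(x)}P_0e^{-\xi(x)}U^H,\qquad \xi(x)=\begin{pmatrix}0&-x^H\\x&0\end{pmatrix}.$$
This map is $C$-Lipschitz and sends $\{|x|\le r\}$ onto a geodesic ball of radius $r$. If $U$ is Haar distributed, then $\operatorname{Exp}_U(x)$ is uniform for every $x$.

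Let $e_1$ be the matrix whose only nonzero entry is a 1 in the upper left corner. The curve $s\mapsto\operatorname{Exp}_U(se_1)$ is a planar circle of period $\pi$. A *random direction* $(P,e)$ is the position and velocity of this curve at $s=0$, with $U$ Haar distributed.

We also use the *affine chart*, in which $P(x)$ projects onto the column space of $[I;x]$. Its entries are rational, with denominator $\det(I+x^Hx)$. The density of $\mu$ is proportional to $\det(I+x^Hx)^{-T}$, and $\mu(|x|>s)\le C/s^2$. On $|x|\le2\tau^D$, the first two derivatives of $P(x)$ and of the log-density are at most $\tau^C$. Since $x=P_{21}P_{11}^{-1}$, on the same set
$$|x-x'|\le\tau^C\,d(P(x),P(x')).\tag{1}$$
We often write $x$ for $P(x)$.

### B. Polynomials and the Moment Map

For $T\ge2N_t$, the space $L^2(\mathcal G)$ is the multiplicity-free sum of irreducible representations $H_\lambda$ of the unitary group [19]. Here $\lambda$ is a partition with at most $N_t$ parts, and $H_\lambda$ has highest weight $(\lambda_1,\dots,\lambda_{N_t},0,\dots,0,-\lambda_{N_t},\dots,-\lambda_1)$.

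The polynomials of degree at most $\tau$ in the entries of $P$ form the space $\bigoplus_{|\lambda|\le\tau}H_\lambda$. One inclusion is in [19]. The other holds because the positive entries of the weight of a monomial sum to at most its degree.

Let $m=m(\tau)$ be the dimension of the space of real polynomials of degree at most $\tau$ with mean zero. Summing Weyl's dimension formula gives $m=(\nu+o(1))\tau^D$, where
$$\nu=\frac1{\prod_{k=T-2N_t}^{T-1}k!}\int_{\substack{x_1\ge\dots\ge x_{N_t}\ge0\\ \sum x_i\le1}}\ \prod_i2x_i^{2(T-2N_t)+1}\prod_{i<j}(x_i^2-x_j^2)^2\,dx.\tag{2}$$
For example, $\nu=1/((T-1)!)^2$ when $N_t=1$, and $\nu=1/1440$ when $(T,N_t)=(4,2)$.

Choose a real basis $f_1,\dots,f_m$ of this space, with each element in some $H_\lambda$, that is orthonormal for the inner product $\int\nabla f\cdot\nabla h\,d\mu$. The *moment map* is $\phi=(f_1,\dots,f_m)$. Its derivative $\nabla\phi(P)$ is an $m\times D$ matrix in an orthonormal frame. The unitary group acts on $\phi$ by orthogonal matrices, so
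$$\int\nabla\phi\,\nabla\phi^{\mathsf T}d\mu=I_m,\qquad\|\nabla\phi(P)\|_F^2=m\quad\text{for all }P.\tag{3}$$
Each $f_i$ is a Laplace eigenfunction. With the eigenvalues $\Lambda_i$ in increasing order, Weyl's law gives
$$\int f_i^2\,d\mu=1/\Lambda_i,\qquad\Lambda_i\ge c\,i^{2/D}.\tag{4}$$

### C. Classical Tools

**(T1) Growth** [20]. If an entire function on $\mathbb C^D$ is $O(e^{b|z|})$ and has norm at most 1 on $\mathbb R^D$, then its norm is at most $e^{b|\operatorname{Im}z|}$. Its directional derivatives on $\mathbb R^D$ are at most $b$.

This applies with $b=C\tau$ to any polynomial of degree $O(\tau)$ in the entries of $Ue^{\xi(x)}$ and its inverse. In particular, the first two derivatives of $\phi$ are at most $\tau^C$. Also, every real polynomial $f$ of degree at most $\tau$ satisfies
$$f=\text{const}+\langle w_f,\phi\rangle,\qquad\|w_f\|\le C\tau\|f\|_\infty.\tag{5}$$

**(T2) Cartan's estimate.** Let $F$ be entire with $|F(z)|\le e^{b|\operatorname{Im}z|}$. Suppose $|F(x_0)|\ge e^{-h}$ at a real point with $|x_0|\le r$. For $x$ uniform in the real ball of radius $r$ and $u\ge1$,
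$$\Pr\big(|F(x)|<e^{-Cu(h+br)}\big)\le Ce^{-u}.$$
This follows by applying the minimum modulus theorem [20, Ch. I] on each line through $x_0$ and integrating in polar coordinates.

**(T3) Polynomial approximation** [21, Thm. 8.2]. Suppose a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-major axis $\cosh b$. Then on $[-1,1]$ it is within $2Be^{-b\tau}/(e^b-1)$ of a polynomial of degree $\tau$.

**(T4) Counting.** Any $n$ real polynomials of degree at most $k$ in $s$ variables realize at most $(Cnk)^s$ sign patterns [22]. By Bézout's theorem, the number of nonsingular solutions of a square polynomial system is at most the product of its degrees.

## III. System Model

We use the channel of [1]. The $i$-th received symbol is
$$Y^{(i)}=X^{(i)}H^{(i)}+\sigma W^{(i)},\qquad\sigma^2=\frac{N_t}{\rho T},\qquad i=1,\dots,N.$$
The matrices $H^{(i)}\in\mathbb C^{N_t\times N_r}$ and $W^{(i)}\in\mathbb C^{T\times N_r}$ have independent $\mathcal{CN}(0,1)$ entries. The spans of the $X^{(i)}$ are chosen independently and uniformly from a constellation $\mathcal F=\{P_1,\dots,P_L\}$.

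Given the codeword $P$, the columns of $Y$ are independent $\mathcal{CN}(0,\sigma^2I+P)$ vectors. Put $q=1+\sigma^2$, $\kappa=1/(q\sigma^2)$ and $S=YY^H$. The density of $Y$ is
$$p_P(Y)=Z^{-1}\exp\big(-\kappa q\operatorname{tr}S+\kappa\operatorname{tr}PS\big),\qquad Z\ge(\pi\sigma^2)^{TN_r},\tag{6}$$
where $Z$ does not depend on $P$. Write $p_{\mathcal F}$ for the average of $p_P$ over $\mathcal F$, and define
$$\beta=\operatorname{arccosh}q,\qquad\beta_0=\min(1,\beta).$$

**Assumption 1** (Receiver Knowledge). The numbers $N_r\ge N_t$ and $T\ge\max(2N_t,3)$ are fixed. The receiver knows them, the SNR and the symbol boundaries.

**Assumption 2** (Dense Constellations). The size $L$ tends to infinity. The SNR may depend on $L$, subject to $L\ge\rho^{r_0}$ for a fixed $r_0>N_t(T-N_t)$.

Assumption 2 covers every fixed SNR, every vanishing SNR, and every rate whose pre-log exceeds that of capacity. With $a=\frac12(1-\frac D{2r_0})>0$, it implies
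$$\beta_0\ge c\,L^{-(1-2a)/D}.\tag{7}$$

## IV. Problem Formulation

A *random constellation* consists of $L$ independent uniform points of $\mathcal G$. The receiver observes $N$ symbols and outputs a list of points. Probabilities refer jointly to the constellation and the symbols.

A fixed covering of $\mathcal G$ by $L$ points comes within $CL^{-1/D}$ of every codeword without using any data. Recognition therefore means achieving accuracy $o(L^{-1/D})$ with a list of $L$ points.

We study this problem through the *moment vector*
$$\Phi(\mathcal F)=\frac1{|\mathcal F|}\sum_{P\in\mathcal F}\phi(P)\in\mathbb R^m.$$
A constellation has $DL$ real parameters. The number of moments reaches $DL$ near the degree $\tau^*$, which defines the candidate threshold:
$$\tau^*=(DL/\nu)^{1/D},\qquad\log N^*=2\beta\tau^*.\tag{8}$$

## V. Grassmann Constellation Detection: From Symbols to Moments

This section shows that $N$ symbols carry essentially the moments up to degree $\log N/(2\beta)$, and nothing more.

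**Lemma 1** (Estimating Low Moments). *For every $\rho>0$ and $\tau\ge2$, there is a function $\psi$ of one received symbol such that, for all $P$,*
$$\mathbb E_P\,\psi(Y)=\phi(P),\qquad\mathbb E_P\|\psi(Y)\|^2\le(\tau/\beta_0)^Ce^{2\beta\tau}.$$

The estimator is constructed in Appendix A.

**Lemma 2** (Hiding High Moments). *Fix $\theta\in(0,1)$. There are $c,C$ such that the following holds. Suppose $|\mathcal F|=L$, every point of $\mathcal G$ is within $c\beta_0$ of $\mathcal F$, and $\Phi(\mathcal F')=\Phi(\mathcal F)$. Then*
$$\chi^2(p_{\mathcal F'}\|p_{\mathcal F})\le CL\,\beta_0^{-C}e^{-2(1-\theta)\beta\tau}.$$

The proof is in Appendix B. The two exponents agree as $\theta\to0$, so it remains to find the degree at which moments determine the constellation.

## VI. Grassmann Constellation Detection by Moment Matching

### A. Tangent Spaces at Random Codewords

Take $k$ uniform points and $j$ random directions, all independent. Let $\mathcal S\subset\mathbb R^m$ be spanned by the columns of $\nabla\phi(P)$ at the $k$ points and by the vectors $\nabla\phi(P)e$ at the $j$ directions. Let $\Pi$ be the projector onto $\mathcal S^\perp$, and assume
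$$Dk+j\le(1-\alpha)m,\qquad0<\alpha\le1.\tag{9}$$
In this subsection, dependence of constants on $\alpha$ is displayed. The contribution of a further point $P$ is measured by
$$F_1(P)=\frac{\|\Pi\nabla\phi(P)\|_F^2}m,\qquad F_D(P)=\det\frac{\nabla\phi(P)^{\mathsf T}\Pi\nabla\phi(P)}m.$$
Both lie in $[0,1]$. By (3), the mean of $F_1$ over $\mathcal G$ is at least $\alpha$. The next lemma shows that this mass is spread out, even on small scales.

**Lemma 3** (Equidistribution). *For each fixed measurable $B\subset\mathcal G$,*
$$\Pr\Big(\int_BF_1\,d\mu<\frac\alpha2\mu(B)\Big)\le4\exp\Big(-\frac{\alpha^2m\,\mu(B)}{16D}\Big).$$

A large $F_1$ means that at least one direction at $P$ is new. We need all $D$ directions to be new.

**Lemma 4** (Full Rank). *For each $\alpha>0$, there are $K_\alpha,c_\alpha>0$ such that the following holds for all large $\tau$ and every orthogonal projector $\Pi$. If $F_1$ has average at least $\alpha$ on a geodesic ball of radius $K_\alpha/\tau$, then $F_D\ge c_\alpha$ somewhere in that ball.*

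**Lemma 5** (Contribution of a Fresh Codeword). *Assume (9), and let $(P,e)$ be a random direction independent of $\mathcal S$. Then*
$$\mathbb E\log\frac m{\|\Pi\nabla\phi(P)e\|^2}\le C\alpha^{-2/D}.\tag{10}$$
*For fixed $\alpha$, large $\tau$ and all $u\ge1$,*
$$\Pr\big(F_D(P)<e^{-C_\alpha u^2}\big)\le Ce^{-u}.\tag{11}$$

These lemmas are proved in Appendices C–E.

### B. Detection with More Moments than Parameters

Set
$$\ell=\log\tau,\quad K=\lceil\ell^{3/2}\rceil,\quad j_*=\lceil\log\ell\rceil,\quad R=\ell^{2j_*+6},\quad\delta_j=\exp(-\ell^{2j+4})\ \ (0\le j\le j_*).$$
The quantities $K$, $R$ and $\log(1/\delta_j)$ are all $\tau^{o(1)}$. For a constellation with affine coordinates $x_1,\dots,x_L$, let
$$J(\mathcal F)=[\partial\phi(x_1),\dots,\partial\phi(x_L)]$$
be the $m\times DL$ matrix of partial derivatives. Write $\partial_1$ for the derivative in the first real coordinate.

**Definition 1** (Regular Constellation). A constellation $\mathcal F$ is *regular* if it has the following properties.

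- **(R1)** All $|x_i|\le\tau^D$, and all pairwise distances are at least $\tau^{-3}$. Each ball of radius $R/\tau$ contains at most $R^{D+1}$ codewords.
- **(R2)** $\|J(\mathcal F)z\|\ge e^{-\ell^3}\|z\|$ for all $z$.
- **(R3)** Let $j<j_*$ and $s\ge1$. Let $y_1,\dots,y_s$ satisfy $|y_i|\le\tau^D$, be pairwise at least $R/\tau$ apart, and be at least $\delta_j$ from $\mathcal F$. Then $[\partial_1\phi(y_1),\dots,\partial_1\phi(y_s)]$, projected onto the orthogonal complement of the range of $J(\mathcal F)$, has more than $s/2$ singular values that are at least $\delta_j^{5K}$.

Distances here are Procrustes distances. Property (R3) says that motions of the codewords cannot imitate most motions of other points, however those points are chosen.

**Lemma 6** (Regularity). *Fix $\epsilon\in(0,1)$. If $\tau\to\infty$ and $DL\le(1-\epsilon)m$, a random constellation is regular with probability tending to one.*

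**Theorem 1** (Stable Identifiability at the Counting Limit). *Fix $\epsilon,a\in(0,1)$. Let $\tau\to\infty$, $DL\le(1-\epsilon)m$ and $0<\eta\le e^{-\tau^a}$. With probability tending to one, a random constellation $\mathcal F$ is regular and has the following property. Every regular $\mathcal F'$ with at most $L$ codewords and $\|\Phi(\mathcal F')-\Phi(\mathcal F)\|\le\eta$ has exactly $L$ codewords, which can be ordered so that*
$$\max_id(P_i,P_i')\le e^{2\log^3\tau}\,\eta.$$

The proofs are in Appendices F and G.

### C. Detection with Fewer Moments than Parameters

Dimension counting rules out exact recovery from fewer than $DL$ moments. It does not rule out approximate recovery, because a real number can carry arbitrarily many bits. The next theorem does.

**Theorem 2** (No Localization Below the Counting Limit). *Fix $\epsilon\in(0,1)$, and let $L\to\infty$ with $m\le(1-\epsilon)DL$. Let $\mathcal F$ be a random constellation. Consider any rule, possibly randomized, that maps the exact vector $\Phi(\mathcal F)$ to a list of $L$ points. For every sequence $\zeta_L\to0$, the expected fraction of codewords within $\zeta_LL^{-1/D}$ of the list tends to zero.*

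The proof is in Appendix H. It is the only place where $T\ge3$ is used.

## VII. Performance of Grassmann Constellation Detection

### A. Detection of Random Constellations

**Algorithm 1** (Moment Matching with an Unknown Constellation Size).

*Input:* the symbols $Y^{(1)},\dots,Y^{(N)}$ and a margin $\epsilon\in(0,1)$.

1. Set $\tau=\lfloor(1-\epsilon/4)\log N/(2\beta)\rfloor$ and $\eta=N^{-\epsilon/10}$.
2. Compute $\hat\Phi=N^{-1}\sum_i\psi(Y^{(i)})$.
3. Output a regular constellation $\hat{\mathcal F}$ of smallest size with $\|\Phi(\hat{\mathcal F})-\hat\Phi\|\le\eta/2$. Declare failure if there is none.

The last step is an exhaustive search over semialgebraic sets. We make no claim about its efficiency.

**Theorem 3** (Recognition Threshold). *Let $\mathcal F$ be a random constellation, let Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1)$. Define $N^*$ by (8).*

*(a) If $\log N\ge(1+\epsilon)\log N^*$, then with probability tending to one Algorithm 1 outputs exactly $L$ points, and after reordering*
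$$\max_id(P_i,\hat P_i)\le N^{-\epsilon/20}.$$

*(b) If $\log N\le(1-\epsilon)\log N^*$, consider any receiver that knows $L$ and outputs $L$ points. For every $\zeta_L\to0$, the expected fraction of codewords within $\zeta_LL^{-1/D}$ of its output tends to zero.*

*Proof.* (a) The chosen degree satisfies $\tau\ge(1+\epsilon/2)\tau^*-1$. Hence $DL\le(1-\epsilon/2)m$ for large $L$. By (7), $\beta_0\ge c\tau^{2a-1}$, so $\log N\ge2\beta\tau\ge c\tau^{2a}$. In particular, $\eta\le e^{-\tau^a}$.

Lemma 1 and Chebyshev's inequality give
$$\Pr\big(\|\hat\Phi-\Phi(\mathcal F)\|>\eta/2\big)\le\tau^CN^{-\epsilon/4}\eta^{-2}=\tau^CN^{-\epsilon/20}\to0.$$
So, with probability tending to one, $\mathcal F$ is feasible in step 3. The output then has at most $L$ points, and its moment vector is within $\eta$ of $\Phi(\mathcal F)$. Theorem 1 applies, and $e^{2\log^3\tau}\eta\le N^{-\epsilon/20}$.

(b) Take $\tau=\lfloor(1-\epsilon/3)\tau^*\rfloor$, so that $m\le(1-\epsilon/4)DL$ for large $L$. Let $\mathcal F'$ be a conditionally independent copy of $\mathcal F$ given $\Phi(\mathcal F)$.

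A union bound over a net shows that $\mathcal F$ has covering radius at most $L^{-1/D}\log L$ with probability tending to one. This radius is $o(\beta_0)$ by (7). On this event, Lemma 2 with $\theta=\epsilon/3$ gives
$$N\chi^2(p_{\mathcal F'}\|p_{\mathcal F})\le L^C\exp\big(-2\beta(\epsilon\tau^*/3-1)\big)\to0.\tag{12}$$
The laws of $N$ symbols under $\mathcal F$ and under $\mathcal F'$ are therefore $o(1)$ apart in total variation.

Feeding the receiver symbols from $\mathcal F'$ thus changes the expected fraction of located codewords of $\mathcal F$ by $o(1)$. Its output is then a randomized function of $\Phi(\mathcal F)$, and Theorem 2 completes the proof. ∎

The theorem quantifies the effects of the system parameters.

- **Effect of Dataset Size:** At fixed SNR, the attainable error drops from the trivial order $L^{-1/D}$ to $\exp(-cL^{1/D})$ as $\log N$ crosses $\log N^*$.
- **Effect of SNR:** The SNR enters only through $\beta$. We have $\beta\sim\log(1/\rho)$ as $\rho\to0$, and $\beta\sim\sqrt{2N_t/(\rho T)}$ as $\rho\to\infty$.
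- **Effect of Constellation Size:** If $L\sim\rho^{r_0}$ with $r_0>N_t(T-N_t)$, then
$$\log N^*\sim2\sqrt{2N_t/T}\,(D/\nu)^{1/D}\rho^{\,r_0/D-1/2}.$$
The power of $\rho$ tends to zero exactly as $r_0$ approaches the capacity pre-log. Knowing $L$ in advance does not change the threshold.
- **Effect of Array Sizes:** The threshold is the same for every fixed $N_r\ge N_t$. For the dimensions $T=4$, $N_t=2$ simulated in [1], it is
$$\log N^*=2\operatorname{arccosh}\big(1+\tfrac1{2\rho}\big)\,(11520\,L)^{1/8}.$$

### B. Detection of Packing-Based Constellations

The same exponent is a local lower bound around designed constellations.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\log N\le(1-\epsilon)\log N^*$. Let $\mathcal F$ be deterministic, with minimum distance $d_{\min}>0$ and covering radius $O(L^{-1/D})$. There are two constellations, each obtained by moving the codewords by at most $d_{\min}/4$, whose Hausdorff distance is at least $d_{\min}/\pi$ and whose $N$-symbol laws are $o(1)$ apart in total variation.*

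*Proof.* For $w=(w_1,\dots,w_L)\in(\mathbb R^D)^L$ with $\max|w_i|=1$, form $\mathcal F_w$ by moving codeword $i$ by $w_id_{\min}/4$ in normal coordinates. Choose $\tau$ as in Theorem 3(b). Since $m<DL$, the Borsuk–Ulam theorem gives $w$ with $\Phi(\mathcal F_w)=\Phi(\mathcal F_{-w})$. An index with $|w_i|=1$ gives the distance bound. Both constellations have covering radius $O(L^{-1/D})$, so (12) applies. ∎

## VIII. Concluding Remarks

For large random Grassmann constellations, the logarithm of the required dataset size is a product of two factors. The factor $2\beta$ is the channel's price for one degree of moments, and $\tau^*$ is the degree at which moments outnumber parameters.

Three questions remain open here. We have not shown that optimal packings can be recognized at the threshold, and their structure may make them harder than random constellations. Our converse for random constellations omits $T=2$. We also do not know whether EM or another local method can replace the exhaustive search.

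## Appendix

### A. Proof of Lemma 1

*Step 1: One function in $H_\lambda$.* Fix $\lambda$ with $0<|\lambda|\le\tau$. Let $A_k(Y)$ be the minor of $Y$ on its first $k$ rows and first $k$ columns. Let $B_k(Y)$ be the minor on rows $T,T-1,\dots,T-k+1$ and the same columns. With $\lambda_{N_t+1}=0$, put
$$g(Y)=\prod_{k=1}^{N_t}\big(A_k\overline{B_k}\big)^{\lambda_k-\lambda_{k+1}},\qquad f(P)=\mathbb E\,g(XH).$$
This uses $N_r\ge N_t$. The polynomial $g$ is a highest weight vector, for a suitable ordering of the coordinates, with the weight of $H_\lambda$. The expectation commutes with the unitary action, so $f\in H_\lambda$.

Let $X$ have columns $(\mathbf e_i+\mathbf e_{T+1-i})/\sqrt2$, where the $\mathbf e_i$ are the standard basis vectors. Then $g(XH)=2^{-|\lambda|}|\Delta(H)|^2$ for a holomorphic polynomial $\Delta$ that contains $\prod H_{ii}^{\lambda_i}$ with coefficient one. Orthogonality of Gaussian monomials gives the first bound below. Hadamard's inequality gives the second, in which $y_i$ is column $i$ of $Y$:
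$$\|f\|_\infty\ge2^{-|\lambda|}\prod_i\lambda_i!,\qquad|g(Y)|\le\prod_i(\|y_i\|^2/2)^{\lambda_i}.\tag{13}$$

*Step 2: An identity for one column.* Regard $g$ as a function $h(y)$ of its $i$-th column, and put $k=\lambda_i$. It is holomorphic and homogeneous of degree $k$ in the top $N_t$ entries. It is antiholomorphic and homogeneous of degree $k$ in the bottom $N_t$ entries. These sets of entries are disjoint, so adding white Gaussian noise does not change the mean of $h$.

Tilting the law of $y\sim\mathcal{CN}(0,\sigma^2I+P)$ by $e^{-s\|y\|^2}$ gives the covariance
$$\frac{\sigma^2}{1+s\sigma^2}I+\frac1{(1+sq)(1+s\sigma^2)}P.$$
Hence, with $v\sim\mathcal{CN}(0,I_{N_t})$,
$$\mathbb E\big[h(y)e^{-s\|y\|^2}\big]=(1+sq)^{-k-N_t}(1+s\sigma^2)^{-k-T+N_t}\,\mathbb E\,h(Xv).$$
The prefactor is the Laplace transform of $Z_k=q\Gamma_1+\sigma^2\Gamma_2$, where $\Gamma_1,\Gamma_2$ are independent Gamma variables of shapes $k+N_t$ and $k+T-N_t$. By uniqueness of Laplace transforms, every interval $I$ satisfies
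$$\mathbb E\big[h(y)\mathbf 1\{\|y\|^2\in I\}\big]=\Pr(Z_k\in I)\,\mathbb E\,h(Xv).$$
Applying this column by column shows that
$$\tilde g(Y)=g(Y)\prod_{i:\lambda_i>0}\frac{\mathbf 1\{\|y_i\|^2\in I_{\lambda_i}\}}{\Pr(Z_{\lambda_i}\in I_{\lambda_i})}$$
is unbiased for $f(P)$, for any intervals $I_k$ of positive probability.

*Step 3: Choice of intervals.* For $k\ge1$, put
$$\delta=1-e^{-\beta},\quad u_1=k\delta,\quad u_2=\frac{kq(1+e^{-\beta})}{q+1},\quad r=qu_1+\sigma^2u_2,\quad I_k=[r,(1+4/k)r].$$
The identities $q\pm1=e^\beta(1\pm e^{-\beta})^2/2$ give
$$\frac r{u_1u_2}=\frac{e^\beta}k,\qquad2u_1+2u_2-\frac rq=2k.\tag{14}$$
If $\Gamma_i\in[u_i+\delta,u_i+2\delta]$ for $i=1,2$, then $Z_k\in I_k$, because $q\delta\le r/k$. Therefore
$$\Pr(Z_k\in I_k)\ge\frac{e^{-4}\delta^T(u_1u_2)^ke^{-u_1-u_2}}{((k+T)!)^2}.$$
Since $r/q\le3k$, we also have $\Pr(\|y\|^2\ge r)\le(1+3k)^Te^{-r/q}$.

By (13), $\mathbb E_P|\tilde g|^2/\|f\|_\infty^2$ is at most a product over the columns with $k=\lambda_i>0$. By (14), each factor satisfies
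$$\frac{e^8r^{2k}\Pr(\|y\|^2\ge r)}{k!^2\Pr(Z_k\in I_k)^2}\le\Big(\frac{2k}\delta\Big)^C\Big(\frac{k!\,e^k}{k^k}\Big)^2e^{2\beta k}.$$
Stirling's formula and $\delta\ge\beta_0/2$ now give $\mathbb E_P|\tilde g|^2\le(\tau/\beta_0)^Ce^{2\beta\tau}\|f\|_\infty^2$.

*Step 4: All of $H_\lambda$.* The rotated function $f^U(P)=f(U^HPU)$ is estimated by $\tilde g(U^HY)$. Schur orthogonality gives, for $f_i\in H_\lambda$,
$$f_i=\frac{\dim H_\lambda}{\|f\|_2^2}\int\langle f_i,f^U\rangle_{L^2}\,f^U\,dU.$$
Let $\psi_i$ be the real part of the same combination of the estimators. We have $\|f\|_\infty^2\le\dim H_\lambda\,\|f\|_2^2$, $\dim H_\lambda\le m$ and $\|f_i\|_2\le C$. So this step, including the sum over $i$, costs a factor of at most $Cm^4$. ∎

### B. Proof of Lemma 2

Fix $Y\ne0$. Let $P^*$ project onto the top $N_t$ eigenvectors of $S$, and put $x=\kappa\operatorname{tr}P^*S$ and $\hat p(Y)=p_{P^*}(Y)$. By (6),
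$$p_P(Y)=\hat p(Y)\,e^{x(w-1)/2},\qquad w=\frac{2\operatorname{tr}PS}{\operatorname{tr}P^*S}-1\in[-1,1].$$
Apply (T3) with $b=(1-\theta)\beta$. Since $w$ is affine in $P$, the approximating polynomial has the same average over $\mathcal F$ and over $\mathcal F'$. Thus
$$|p_{\mathcal F}-p_{\mathcal F'}|\le\frac{4e^{-b\tau}}b\,\hat p\,e^{x(\cosh b-1)/2}.$$

Let $r$ be the covering radius of $\mathcal F$, and choose $P\in\mathcal F$ within $r$ of $P^*$. Since $S\succeq P^*SP^*$, we have $\operatorname{tr}PS\ge\operatorname{tr}P^*S-\|S\|r^2$. Hence $p_{\mathcal F}\ge\hat p\,e^{-xr^2}/L$. Using $x\le\kappa\operatorname{tr}S$ and (6),
$$\chi^2\le\frac{16Le^{-2b\tau}}{b^2Z}\int e^{-\kappa(q-\cosh b-r^2)\operatorname{tr}S}\,dY\le\frac{16Le^{-2b\tau}}{b^2}\Big(\frac q{q-\cosh b-r^2}\Big)^{TN_r}.$$
Finally, $q=\cosh\beta$ gives $1-\cosh b/q\ge c\beta_0^2$. The claim follows when $r^2$ is at most half of this lower bound. ∎

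### C. Proof of Lemma 3

Let $A_B=\int_B\nabla\phi\nabla\phi^{\mathsf T}d\mu$. By (3), $0\preceq A_B\preceq I$ and $\operatorname{tr}A_B=m\mu(B)$.

For a collection of subspaces, let $V$ be the trace of $A_B$ times the projector onto their span. Adding a subspace of dimension at most $D$ increases $V$ by an amount in $[0,D]$. For the collection defining $\mathcal S$,
$$m\int_BF_1\,d\mu=m\mu(B)-V.$$

Consider $2k$ slots for uniform points and $2j$ slots for random directions. Under $\mathbb E$, each slot is filled independently with probability $1/2$. Under $\mathbb E'$, the probability is $(1+\theta)/2$, where $\theta=\alpha/4$. We claim that
$$\mathbb E\,e^{\theta V/D}\le e^{\theta\,\mathbb E'V/D}.\tag{15}$$
For one slot, with the others fixed, this follows from $e^{\theta y}-1\le\theta(1+\theta)y$ on $[0,1]$. Averaging $V$ over that slot preserves the property that filling any other slot adds an amount in $[0,D]$. Induction on the slots proves (15).

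Under $\mathbb E'$, the law of the span is invariant under the unitary group. Averaging $A_B$ over rotations of $B$ gives $\mu(B)I$. So $\mathbb E'V$ is $\mu(B)$ times the expected dimension of the span, and
$$\mathbb E'V\le(1+\theta)(Dk+j)\mu(B)\le(1-3\alpha/4)m\mu(B).$$
By (15), under $\mathbb E$ the event $V>(1-\alpha/2)m\mu(B)$ has probability at most $\exp(-\alpha^2m\mu(B)/(16D))$.

With probability at least $1/4$, independently of the slot contents, at least $k$ point slots and at least $j$ direction slots are filled. The span then contains a copy of $\mathcal S$. Monotonicity of $V$ gives the lemma. ∎

### D. Proof of Lemma 4

Suppose the conclusion fails for a given radius constant $K_0$. Then there is a sequence $\tau\to\infty$ of projectors and balls of radius $K_0/\tau$ on which $F_1$ has average at least $\alpha$, while $\sup F_D\to0$. We show that this is impossible for large $K_0$.

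Let the center of the ball be $\operatorname{Exp}_U(0)$, and define
$$\Psi(x)=\frac\tau{\sqrt m}\,\Pi\big[\phi(\operatorname{Exp}_U(x/\tau))-\phi(\operatorname{Exp}_U(0))\big].$$
By (3), $\|\partial\Psi\|_F\le C$ on $\mathbb R^D$. By (T1), $\|\partial\Psi(z)\|_F\le Ce^{C|z|}$ on $\mathbb C^D$. Normal coordinates are asymptotically isometric on the ball. The hypothesis and (3) therefore give
$$\int_{|x|\le K_0}\|\partial\Psi\|_F^2\,dx\ge c\alpha K_0^D,\qquad\int_{|x|\le K_0}|\partial\langle w,\Psi\rangle|^2dx\le C\|w\|^2\quad\text{for all }w.\tag{16}$$
The constants do not depend on $K_0$.

Order the monomials by increasing degree, and lexicographically within each degree. Embed the span of the Taylor coefficients of $\Psi$ isometrically in the space of square-summable sequences, with the $i$-th coefficient supported on the first $i$ coordinates. Along a subsequence, all coefficients converge. By the growth bound, $\Psi$ then converges locally uniformly to an entire map, again denoted by $\Psi=\sum_\gamma v_\gamma x^\gamma$. The limit satisfies (16), and its derivative has rank less than $D$ throughout the real ball.

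Call $\gamma$ *new* if $v_\gamma$ is not in the span of the earlier coefficients. For each new $\gamma$, some linear functional of $\Psi$ equals $x^\gamma$ plus later terms.

Suppose $\gamma_1,\dots,\gamma_D$ were new and linearly independent, with corresponding functions $h_1,\dots,h_D$. Then $\det[x_l\partial_lh_i]$ would have the nonzero first term $\det[\gamma_1,\dots,\gamma_D]\,x^{\gamma_1+\dots+\gamma_D}$. This contradicts the rank bound. So the new exponents lie in a hyperplane, and the coefficients of degree at most $n$ span a space of dimension at most $(n+1)^{D-1}$.

Take $n=\lceil C_1K_0\rceil$ with $C_1$ large. By Cauchy's estimate at radius $2K_0$, the terms of degree above $n$ contribute at most $Ce^{-K_0}$ to $\|\partial\Psi\|_F$ on the ball. Sum the second inequality of (16) over an orthonormal basis of the span of the other coefficients. Comparing with the first inequality gives
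$$c\alpha K_0^D\le CK_0^{D-1}+CK_0^De^{-2K_0},$$
which is false for large $K_0$. ∎

### E. Proof of Lemma 5

Let $U$ be Haar distributed and independent of $\mathcal S$. Let $B$ be the geodesic ball about $\operatorname{Exp}_U(0)$ of radius
$$r=C_1\tau^{-1}(u/\alpha^2)^{1/D}.$$
For large $C_1$, Lemma 3 shows that $F_1$ has average at least $\alpha/2$ on $B$, except with probability $4e^{-u}$. If $B=\mathcal G$, this holds surely.

Use the frame given by the unitary matrix $Ue^{\xi(x)}$. Then $F_1\circ\operatorname{Exp}_U$ and $F_D\circ\operatorname{Exp}_U$ are polynomials of degree $O(\tau)$ in that matrix and its inverse. Thus (T1) and (T2) apply with $b=C\tau$.

Choose $x$ uniformly in $\{|x|\le2r\}$. The point $P=\operatorname{Exp}_U(x)$ is uniform and independent of $\mathcal S$. On the event above, $F_1\ge\alpha/2$ somewhere in $B$. Since $\log(2/\alpha)+\tau r\le C\alpha^{-2/D}u$, (T2) gives
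$$\Pr\big(F_1(P)<e^{-C\alpha^{-2/D}u^2}\big)\le Ce^{-u}.$$
Integrating yields $\mathbb E\log(1/F_1(P))\le C\alpha^{-2/D}$.

Let $e^*$ be a top right singular vector of $\Pi\nabla\phi(P)$. Then
$$\|\Pi\nabla\phi(P)e\|^2\ge mF_1(P)\langle e,e^*\rangle^2/D.$$
Given $P$, we have $e=v_1v_2^H$ for independent uniform unit vectors $v_1,v_2$. So $\langle e,e^*\rangle$ is distributed as $\|e^*v_2\|$ times one real coordinate of $v_1$. Moreover, $\|e^*v_2\|\ge|\langle v_2,v^*\rangle|/\sqrt{N_t}$, where $v^*$ is a top right singular vector of $e^*$. Hence $\mathbb E\log(1/|\langle e,e^*\rangle|)\le C$, which proves (10).

For (11), note that for any $r'\le r$, the ball $B$ is covered by balls of radius $r'$, centered in $B$, of total measure at most $C\mu(B)$. On one of them, $F_1$ has average at least $c\alpha$. Take $r'=K_{c\alpha}/\tau$, increasing $C_1$ in terms of $\alpha$ so that $r'\le r$. Lemma 4 gives a point within $2r$ of the center at which $F_D\ge c_{c\alpha}$. Applying (T2) to $F_D$ proves (11). ∎

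### F. Proof of Lemma 6

Draw a larger random constellation $\mathcal F^+$ with $n=\lfloor(1-\epsilon/2)m/D\rfloor$ points. Let $\mathcal F$ be a uniformly chosen subset of size $L$. Then $L/n\le1-\epsilon/3$ for large $\tau$.

*Properties (R1) and (R2).* It suffices to prove these for $\mathcal F^+$. The first two parts of (R1) fail with probability at most $Cn\tau^{-2D}+Cn^2\tau^{-3D}\to0$. A ball of radius $2R/\tau$ contains at most $CR^D$ points on average. Chernoff's bound and a union bound over a net of size $\tau^C$ give the third part.

Apply (11) with $u=2D\ell$ to each point, against the span generated by the others. With probability tending to one, each block $\nabla\phi(P_i)$, projected away from the other blocks, has least singular value at least $e^{-C\ell^2}$. By (1), the same holds in the affine chart. Thus $\|J(\mathcal F^+)z\|\ge e^{-C\ell^2}\max_i|z_i|$, which gives (R2).

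*Supports.* Condition on such an $\mathcal F^+$. Fix $j<j_*$, and write $\delta=\delta_j$. For points $y_1,\dots,y_s$ and $w\in\mathbb R^s$, define
$$v=\sum_iw_i\,\partial_1\phi(y_i),\qquad z^+=J(\mathcal F^+)^\dagger v,\qquad A(y,w)=\{x_k\in\mathcal F^+:|z_k^+|>\delta^{3K}\},$$
where $\dagger$ denotes the pseudoinverse. Only $s\le C\tau^D$ can occur in (R3).

After clearing denominators, membership in $A(y,w)$ is decided by the signs of $n$ polynomials of degree at most $C\tau s$ in $(D+1)s$ variables. By (T4), at most $\tau^{Cs}$ different sets $A(y,w)$ occur. This family does not depend on the choice of the subset $\mathcal F$.

A fixed set of size at least $Ks/2$ lies in $\mathcal F$ with probability at most $e^{-\epsilon Ks/6}$. Since $K/\ell\to\infty$, a union bound over the sets, $s$ and $j$ shows that, with probability tending to one,
$$A(y,w)\subset\mathcal F\quad\Longrightarrow\quad|A(y,w)|<Ks/2.\tag{17}$$

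*Property (R3).* Assume (17), and suppose (R3) fails for $y_1,\dots,y_s$. The projected matrix then has norm at most $\delta^{5K}$ on a subspace of dimension at least $s/2$. Let $w$ be an extreme point of the intersection of this subspace with $[-1,1]^s$. At least $s/2$ of its coordinates equal $\pm1$, and
$$v=J(\mathcal F)z+e,\qquad\|e\|\le\tau^C\delta^{5K},\qquad\|z\|\le\tau^Ce^{\ell^3}.\tag{18}$$
By (R2) for $\mathcal F^+$, the vector $z^+$ is within $\delta^{4K}$ of $z$ padded with zeros. Hence $A=A(y,w)\subset\mathcal F$, and $|z_k|\le2\delta^{3K}$ outside $A$.

The open balls of radius $R/(2\tau)$ about the $y_i$ are disjoint. By (17), some $y=y_i$ with $|w_i|=1$ has at most $K$ points of $A$ in its ball. Call this set of points $A_y$, and define
$$f(P)=h(P)\,\chi\big(d^2(P,y)\big)\prod_{x\in A_y}d^2(P,x),$$
with the following two factors.

- $h(P)=\operatorname{tr}[(P-P(y))\,\partial_1P(y)]/\|\partial_1P(y)\|_F$. It is affine and bounded by $C$, with $h(y)=0$ and $\partial_1h(y)\ge\tau^{-C}$.
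- $\chi$ is the Chebyshev polynomial of degree $\lfloor\tau/2\rfloor$ for the interval $[R^2/(4\tau^2),N_t]$, scaled so that $\chi(0)=1$. It is bounded by 1 on $[0,N_t]$. On the smaller interval, $|\chi|$ and $|\chi'|$ are at most $\tau^Ce^{-cR}$.

Since $d^2(P,x)$ is affine in $P$, the degree of $f$ is at most $\tau$. Also $\|f\|_\infty\le CN_t^K$ and $|\partial_1f(y)|\ge\tau^{-C}\delta^{2K}$. The gradient of $f$ vanishes on $A_y$, and it is at most $\tau^CN_t^Ke^{-cR}$ outside the ball.

Pair the first equation of (18) with the vector $w_f$ from (5), and isolate the term at $y$. This gives
$$\tau^{-C}\delta^{2K}\le\tau^CN_t^K\big(e^{\ell^3}e^{-cR}+\delta^{3K}\big).$$
For large $\tau$ this is impossible, because $\delta\le e^{-\ell^4}$ and $e^{-cR}\le\delta^{4K}$. ∎

### G. Proof of Theorem 1

By Lemma 6, we may assume that $\mathcal F$ is regular. Let $\mathcal F'$ be as in the theorem, with size $L'\le L$. Let $s_j$ count the codewords of $\mathcal F$ at distance at least $\delta_j$ from $\mathcal F'$. By (R1), the remaining codewords have distinct partners in $\mathcal F'$ within distance $\delta_j$.

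*Case $s_0=0$.* Then $L'=L$. After reordering, the coordinate vectors satisfy $\|x-x'\|\le\tau^C\delta_0$. Taylor's theorem and (R2) give
$$L\eta\ge(e^{-\ell^3}-\tau^C\delta_0)\|x-x'\|,$$
which yields the stated accuracy.

*Case $s_0\ge1$.* We show that, with probability tending to one, no such $\mathcal F'$ exists. Since $1\le s_0\le\dots\le s_{j_*}\le L$, some $j<j_*$ satisfies $s_{j+1}\le L^{1/j_*}s_j$. Put $s=s_{j+1}$, and call $(j,s,L')$ the *type* of the pair. There are at most $\tau^C$ types.

Fix a type, and put $\gamma=\delta_j^{5K}$ and $h=\delta_{j+1}^{1/2}$. Then $\tau^Ch=o(\gamma^2)$. Tile $\mathbb R^{DL}$ by cubes of side $h$, and condition on the cube $\mathcal Q$ that contains $x$.

By (1), the reordered vector $x'$ lies in a box $\mathcal Q'$ of the following form. Exactly $L-s$ of its factors are threefold enlargements of the corresponding factors of $\mathcal Q$. The other factors, at most $s$ in number, are grid cubes meeting $\{|x|\le\tau^D\}$. The number of such boxes is at most
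$$L^s(3\tau^D/h)^{Ds}\le h^{-2Ds}.\tag{19}$$

Fix $\mathcal Q'$ such that $\mathcal Q\times\mathcal Q'$ contains a regular pair $(\mathcal F_0,\mathcal F_0')$ of this type. By (R1), its $s_j$ unmatched codewords contain an $R/\tau$-separated set of size at least $s_j/R^{D+1}$. Apply (R3) for $\mathcal F_0'$ to this set. We obtain a subspace $E\subset\mathbb R^{DL}$ of dimension
$$n_E\ge\frac s{2L^{1/j_*}R^{D+1}}=s\,\tau^{-o(1)},$$
such that for $z\in E$, the vector $J(\mathcal F_0)z$ is at distance at least $\gamma\|z\|$ from the range of $J(\mathcal F_0')$. Together with (R2) for $\mathcal F_0'$ and $\|J(\mathcal F_0)\|\le\tau^C$, this gives
$$\Big\|\frac{J(\mathcal F_0)z}L-\frac{J(\mathcal F_0')z'}{L'}\Big\|\ge\gamma^2(\|z\|+\|z'\|)\qquad(z\in E,\ z'\in\mathbb R^{DL'}).\tag{20}$$

Let $(x,x')$ and $(\tilde x,\tilde x')$ be two pairs in $\mathcal Q\times\mathcal Q'$, each with moment discrepancy at most $\eta$, and suppose $x-\tilde x\in E$. Both Jacobians vary by $o(\gamma^2)$ over these convex boxes. Integrating along the segment between the pairs and using (20) gives $\|x-\tilde x\|\le4\eta/\gamma^2$.

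So the set of $x\in\mathcal Q$ that have a partner in $\mathcal Q'$ meets each translate of $E$ in volume at most $(4\eta/\gamma^2)^{n_E}$. The projection of $\mathcal Q$ onto $E^\perp$ is a zonotope of volume at most $\binom{DL}{n_E}h^{DL-n_E}$. The density of $x$ varies by less than a factor of 2 on $\mathcal Q$. The conditional probability of this set is therefore at most
$$2\Big(\frac{4DL\,\eta}{\gamma^2h}\Big)^{n_E}\le2\eta^{n_E/2},$$
because $\log(1/\eta)\ge\tau^a$ and $\log(1/h)=\tau^{o(1)}$.

Multiplying by (19) gives $\exp(-s\,\tau^{a-o(1)})$. The sum over all types tends to zero. ∎

### H. Proof of Theorem 2

The idea is that a subset of the codewords already spreads the moment vector over nearly its whole typical range. This leaves little information about the others.

Increasing $\tau$ only adds information, so we may assume $m\ge cL$. Put
$$\alpha=\frac\epsilon{3D},\qquad k=\Big\lfloor\frac{(1-\alpha)m}D\Big\rfloor,\qquad j=m-Dk,\qquad n=L-k-j.$$
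Then $n\ge\epsilon L/2$ for large $L$.

Generate codewords $k+1,\dots,k+j$ as $\operatorname{Exp}_{U_i}(s_ie_1)$, with $U_i$ Haar distributed and $s_i$ uniform on $[0,\pi)$. Write $\Sigma=L\Phi(\mathcal F)=\Sigma_1+\Sigma_2$, where $\Sigma_1$ is the sum over the first $k+j$ codewords. Given the $U_i$, the vector $\Sigma_1$ is a function on an $m$-dimensional manifold, namely the product of $\mathcal G^k$ and $j$ circles. Let $\mathcal J$ be the absolute value of its Jacobian determinant.

*Step 1: The Jacobian.* By Gram–Schmidt, $\mathcal J^2/m^m$ is a product of $k$ factors of the form $F_D$ and $j$ factors of the form $\|\Pi\nabla\phi(P)e\|^2/m$. Each factor is at most one. Apply (11) to the first kind, and apply (10) with slack $i/m$, $i=j,\dots,1$, to the second. This gives
$$\mathbb E\log\frac{m^m}{\mathcal J^2}\le Ck+C\sum_{i=1}^j(m/i)^{2/D}\le CL.$$
The last bound uses $D>2$, which follows from $T\ge3$. Thus, for fixed $\omega>1$, the event $\Omega=\{\mathcal J\ge m^{m/2}e^{-\omega L}\}$ has probability at least $1-C/\omega$.

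*Step 2: The density of $\Sigma_1$.* Near each of its points, $\mathcal G$ is cut out nonsingularly, within the Hermitian matrices, by $T^2-D$ of the real quadratic equations $P^2=P$. There are at most $2^{T^2}$ choices of these equations. Each circle is cut out by one quadratic equation in its plane.

Every solution of $\Sigma_1=z$ with $\mathcal J\ne0$ is therefore a nonsingular solution of one of $C^L$ square systems. Each system has $O(L)$ quadratic equations and $m$ equations of degree at most $\tau$. By (T4), there are at most $C^L\tau^m$ such solutions. By the area formula, the measure $\Pr(\Omega,\ \Sigma_1\in\cdot\,)$ has Lebesgue density at most
$$\bar p=C^L\tau^mm^{-m/2}e^{\omega L}.$$

*Step 3: The range of $\Sigma$.* By (4) and Markov's inequality, $\Sigma$ lies with probability at least $1-1/\omega$ in the ellipsoid
$$\mathcal E=\Big\{z:\sum_i\Lambda_iz_i^2\le\omega Lm\Big\}.$$
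By (4) again, $\prod_i\Lambda_i\ge(c\tau^2)^m$. Hence $\operatorname{vol}\mathcal E\le(C\sqrt{\omega L}/\tau)^m$. The powers of $\tau$ cancel, and
$$\bar p\,\operatorname{vol}\mathcal E\le e^{C\omega L}.\tag{21}$$

*Step 4: The remaining codewords.* Condition on any internal randomness of the rule, and fix $\gamma>0$. Let $\mathcal A(z)\subset\mathcal G^n$ be the set of tuples with at least $\gamma n$ entries within $\zeta_LL^{-1/D}$ of the list produced when $\Sigma=z$. That neighborhood of the list has measure at most $C\zeta_L^D$. So, for large $L$,
$$\mu^n(\mathcal A(z))\le2^n(C\zeta_L^D)^{\gamma n}.$$

The last $n$ codewords determine $\Sigma_2$ and are independent of $(\Omega,\Sigma_1)$. Integrating first over $\Sigma_1$ and using (21),
$$\Pr\big(\Omega,\ \Sigma\in\mathcal E,\ (P_{L-n+1},\dots,P_L)\in\mathcal A(\Sigma)\big)\le\bar p\int_{\mathcal E}\mu^n(\mathcal A(z))\,dz\le e^{C\omega L}2^n(C\zeta_L^D)^{\gamma n}\to0.$$
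The expected located fraction among the last $n$ codewords is thus at most $\gamma+C/\omega+o(1)$. Since $\Phi$ is symmetric in the codewords, the same bound holds for all $L$ of them. Letting $\gamma\to0$ and $\omega\to\infty$ completes the proof. ∎
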